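\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}_{\Omega}}
\allowdisplaybreaks

\begin{document}
\title{Monge solutions for cyclic costs with any number of marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider multi-marginal optimal transport for the cyclic cost $\sum_{k=1}^{m-1}|x_k-x_{k+1}|^2+|x_m-F(x_1)|^2$. Pass and Vargas-Jim\'enez obtained a unique Monge solution when $m=4$ and $F$ is a positive multiple of the identity. We obtain one for every $m$ and for nonlinear $F$, provided the data are close to a smooth flow with strictly minimizing trajectories. The required closeness is independent of $m$, and the optimal maps are $C^{1,\alpha}$ diffeomorphisms. In particular, the time-discrete incompressible Euler problem has a unique Monge solution for all $m$ and all volume preserving $F$ in a single $C^{1,\alpha}$ neighbourhood of the identity. For large $m$ the same holds near every smooth Euler flow on a convex domain whose pressure satisfies $D^2p<\pi^2I$. The constant $\pi^2$ is sharp, and $C^{1,\alpha}$ cannot be replaced by $C^{0,\beta}$ with $\beta<1$. For $F=Id$ and general absolutely continuous marginals, we find the largest possible dimension of a solution.
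\end{abstract}

\section{INTRODUCTION}

Let $\mu_1,\ldots,\mu_m$ be probability measures on bounded open sets $X_1,\ldots,X_m\subseteq\R^n$, and let $\Pi(\mu_1,\ldots,\mu_m)$ be the set of their couplings. The Kantorovich problem for a cost $c$ is
\begin{equation}\label{KP}
\inf\Big\{\mathcal{F}_c[\gamma]:=\int c\,d\gamma\ :\ \gamma\in\Pi(\mu_1,\ldots,\mu_m)\Big\}.\tag{KP}
\end{equation}
The Monge problem admits only the couplings $(Id,T_2,\ldots,T_m)_\sharp\mu_1$ induced by maps:
\begin{equation}\label{MP}
\inf\Big\{\int c(x_1,T_2x_1,\ldots,T_mx_1)\,d\mu_1\ :\ (T_k)_\sharp\mu_1=\mu_k\Big\}.\tag{MP}
\end{equation}
A basic question is when \eqref{KP} has a single solution and that solution comes from \eqref{MP}. Gangbo and \'Swi\c{e}ch \cite{GS} proved this for the cost $\sum_{i<k}|x_i-x_k|^2$, and Kim and Pass \cite{KimPass} for all costs twisted on splitting sets.

Our subject is the cyclic cost
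\begin{equation}\label{cost}
c(x_1,\ldots,x_m)=\sum_{k=1}^{m}|x_{k+1}-x_k|^2,\qquad x_{m+1}:=F(x_1).
\end{equation}
If all marginals are uniform on one domain and $F$ preserves volume, \eqref{KP} is the time-discrete form of Brenier's least action principle for incompressible fluids \cite{Brenier}. We call this case the \emph{discrete Euler problem}. It underlies the numerical methods of \cite{MM,BCN}.

Pass and Vargas-Jim\'enez \cite{PV} proved that the solution for \eqref{cost} is unique and of Monge type if $m=4$, $F=\lambda\, Id$ with $\lambda>0$, and $\mu_1,\mu_4$ are absolutely continuous. They also gave planar counterexamples with absolutely continuous marginals, for $m=4$ and every other linear $F$, and for $m\geq5$ and $F=Id$. Their theorem was later extended to other interaction graphs \cite{PVgraph} and placed in a general framework \cite{PVgen}. Those results hold for all absolutely continuous marginals, so they cannot reach the costs in the counterexamples. Any theorem for these costs must take the marginals into account.

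The main case left undecided in \cite{PV} is the discrete Euler problem with $F$ near the identity. In continuous time the solution is then unique and deterministic, by the work of Ebin and Marsden \cite{EM} and Brenier \cite{Brenier}. The discrete analogue is raised in the introduction of \cite{PV}, but the counterexamples there allow the marginals to differ and do not settle it.

We prove uniqueness and Monge structure for every $m$ and for nonlinear $F$ (Theorem \ref{main}). The hypothesis is that the marginals and $F$ are carried by an approximate smooth solution which satisfies a strict form of the necessary condition for optimality. No constant in the theorem depends on $m$. It has the following consequences.
\begin{enumerate}
\item On any smooth bounded domain, the discrete Euler problem has a unique Monge solution for all $m\geq2$ and all $F$ in one $C^{1,\alpha}$ neighbourhood of the identity. This answers the question above. For $F=\lambda\,Id$, the conclusion of \cite{PV} holds for all $m$ if the marginals are suitably close to dilations of a uniform measure.
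\item For large $m$, the same is true near the endpoint of any smooth Euler flow on a convex domain with $D^2p<\pi^2I$. At the endpoint itself the optimal maps converge to the flow at the rate $m^{-2}$. The constant $\pi^2$ is sharp.
\item For every $m$ and arbitrary smooth positive marginals on smooth uniformly convex domains, a nonempty open set of maps $F$ yields unique Monge solutions.
\end{enumerate}
We need smooth marginals, so our theorem does not contain that of \cite{PV}. It removes the restrictions on $m$ and $F$ instead. For rough marginals, $F=Id$ and $m\geq5$, we show that the largest dimension of a solution is $2n$ if $n$ is even and $m\geq7$, and $2n-1$ otherwise.

Several ingredients come from the continuous theory. The use of the pressure to certify optimality, the constant $\pi^2$ and the rotating disc are due to Brenier \cite{Brenier}; see also \cite{BFS}. The manifold of volume preserving maps is that of \cite{EM}, and the gain of a derivative in Lemma \ref{weber} is known from Constantin's treatment of the Weber formula \cite{Constantin}. Brenier's argument requires an exact smooth solution of the discrete equations, and our task is to construct one with bounds uniform in $m$. To do so we invert the linearized equation along each trajectory separately. The marginal constraints then become one elliptic system for the whole history of the pressure, whose ellipticity constants in a suitable norm are independent of $m$.

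Section 2 contains the definitions and four lemmas. The main theorem and its consequences are proved in Section 3. Section 4 shows what happens when the hypotheses fail.

\section{DEFINITIONS AND PRELIMINARIES}

Fix $n\geq2$, $\alpha\in(0,1)$ and a bounded connected open set $\Omega\subseteq\R^n$ with smooth boundary and outer normal $\nu$. Let $\Leb$ be normalized Lebesgue measure on $\Omega$. We write $E=C^{1,\alpha}(\Ob;\R^n)$, with norm $\|\cdot\|$, and
\begin{align*}
V&=\{w\in E:\ \operatorname{div}w=0\text{ in }\Omega,\ w\cdot\nu=0\text{ on }\partial\Omega\},\\
\mathcal{G}&=\{\eta\in E:\ \eta\text{ is a diffeomorphism of }\Ob,\ \det D\eta=1\}.
\end{align*}
Let $P$ be the Leray projection, that is, the orthogonal projection in $L^2(\Omega;\R^n)$ whose kernel consists of the gradients. By Schauder theory for the Neumann problem, $P$ is bounded from $E$ onto $V$.

Let $m\geq2$ and $t_k=(k-1)/m$. For a sequence $e=(e_1,\ldots,e_{m+1})$ in a Banach space $Y$, set
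\[
\partial e_k=m(e_{k+1}-e_k)\quad(1\leq k\leq m),\qquad \partial^2e_k=m(\partial e_k-\partial e_{k-1})\quad(2\leq k\leq m).
\]
We write $|e|_\infty=\max_k\|e_k\|_Y$ and $\nn{e}_Y=|e|_\infty+|\partial e|_\infty+|\partial^2e|_\infty$. For a bounded bilinear product we have $\partial(Me)_k=M_{k+1}\partial e_k+\partial M_k\,e_k$ and
\begin{equation}\label{leibniz}
\partial^2(Me)_k=M_k\partial^2e_k+\partial M_k\,\partial e_k+\partial M_{k-1}\,\partial e_{k-1}+\partial^2M_k\,e_k.
\end{equation}
These identities and Taylor's formula give, with $C$ independent of $m$,
\begin{equation}\label{algebra}
\nn{Me}\leq C\nn{M}\nn{e},\qquad \nn{\Phi(e)}\leq C\|\Phi\|_{C^2}(1+\nn{e})^2,
\end{equation}
where $\Phi$ is any $C^2$ map on a convex set containing the $e_k$. Comparing $\partial e_k$ with its mean over $\lceil\tau m\rceil$ consecutive indices gives
\begin{equation}\label{landau}
|\partial e|_\infty\leq\tau|\partial^2e|_\infty+2\tau^{-1}|e|_\infty\qquad(0<\tau\leq1).
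\end{equation}

Let $H$ be the space of real sequences with $z_1=z_{m+1}=0$, with inner product
\[
\langle z,z'\rangle_H=\frac1m\sum_{k=1}^m\partial z_k\,\partial z'_k=-\frac1m\sum_{k=2}^m\partial^2z_k\,z'_k.
\]
Elements of $H^n$ are regarded as sequences in $\R^n$. They satisfy
\begin{equation}\label{poincare}
|z|_\infty\leq|z|_H,\qquad \frac{\Lambda_m}{m}\sum_{k=2}^m|z_k|^2\leq|z|_H^2,\qquad \Lambda_m:=4m^2\sin^2\frac{\pi}{2m},
\end{equation}
because $\Lambda_m$ is the least eigenvalue of $-\partial^2$. Note that $\Lambda_m\to\pi^2$. Finally, for a $C^1$ function $p$ we put
\[
R[p](x,y)=p(y)-p(x)-\nabla p(x)\cdot(y-x).
\]

\begin{definition}
A $(K,\kappa)$-stable chain consists of maps $g_1,\ldots,g_{m+1}\in C^7(\Ob;\R^n)$ and functions $p_k\in C^{2,\alpha}(\Xb_k)$, $2\leq k\leq m$, where $X_k=g_k(\Omega)$, with the following properties.
\begin{itemize}
\item[(A)] $\nn{g}_{C^7}\leq K$, and $|g_k(a)-g_k(a')|\geq|a-a'|/K$ for all $k$ and all $a,a'\in\Ob$.
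\item[(B)] Let $a\in\Ob$, and let $x_k,y_k\in\Xb_k$ satisfy $|x_k-g_k(a)|\leq\kappa$ for $2\leq k\leq m$. Define $z\in H^n$ by $z_k=y_k-x_k$ for these $k$. Then
\begin{equation}\label{stable}
\frac2m\sum_{k=2}^mR[p_k](x_k,y_k)\leq(1-\kappa)|z|_H^2.
\end{equation}
\end{itemize}
The residual of the chain is $r_k=\partial^2g_k+\nabla p_k\circ g_k\in E$, $2\leq k\leq m$.
\end{definition}

By \eqref{poincare}, condition (B) holds if $\kappa\leq1$, the $X_k$ are convex and $D^2p_k\leq(1-\kappa)\Lambda_mI$. In general, taking $x=g(a)$ and letting $y\to x$ in \eqref{stable} gives
\begin{equation}\label{jacobi}
\frac1m\sum_{k=2}^mD^2p_k(g_k(a))z_k\cdot z_k\leq(1-\kappa)|z|_H^2\qquad\text{for all }z\in H^n,
\end{equation}
first for $a\in\Omega$ and then, by continuity, for $a\in\Ob$.

The meaning of (B) is explained by a discrete form of Brenier's computation.

\begin{lemma}\label{action}
For $C^1$ functions $q_2,\ldots,q_m$, let $\mathcal{A}_q(y)=m\,c(y)-\frac2m\sum_{k=2}^mq_k(y_k)$. Suppose that $x_1=y_1$, $x_{m+1}=y_{m+1}=F(x_1)$ and $\partial^2x_k=-\nabla q_k(x_k)$ for $2\leq k\leq m$. Then
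\[
\mathcal{A}_q(y)-\mathcal{A}_q(x)=|y-x|_H^2-\frac2m\sum_{k=2}^mR[q_k](x_k,y_k).
\]
\end{lemma}
\begin{proof}
We have $m\,c(y)=\frac1m\sum_k|\partial y_k|^2$. With $z=y-x$, summation by parts gives $m\,c(y)-m\,c(x)=|z|_H^2-\frac2m\sum_k\partial^2x_k\cdot z_k$. Now insert the equation for $x$.
\end{proof}

The next two lemmas allow us to write the equation for $x$ on a fixed Banach space.

\begin{lemma}\label{chart}
There is a smooth map $\Theta$ from a ball about $0$ in $V$ into $E$, with values in $\mathcal{G}$ and with bounded derivatives up to order four, such that $\Theta(0)=Id$ and $D\Theta(0)w=w$. Every $\eta\in\mathcal{G}$ close enough to $Id$ in $E$ equals $\Theta(P(\eta-Id))$.
\end{lemma}
\begin{proof}
Let $\sigma\in C_c^\infty(\R^n)$ agree with the signed distance to $\partial\Omega$ near $\partial\Omega$, with $\nabla\sigma=\nu$ on $\partial\Omega$. The map
\[
\Psi(\xi)=\big(P\xi,\ \det(I+D\xi)\text{ modulo constants},\ \sigma\circ(Id+\xi)|_{\partial\Omega}\big)
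\]
is smooth from $E$ to $V\times(C^{0,\alpha}(\Ob)/\R)\times C^{1,\alpha}(\partial\Omega)$. Its derivative at $0$ is $\xi\mapsto(P\xi,\operatorname{div}\xi,\xi\cdot\nu)$. This is an isomorphism by the solvability of the Neumann problem, the free constant being fixed by the compatibility condition. Using the inverse function theorem, put $\Theta(w)=Id+\Psi^{-1}(w,0,0)$ on a small ball.

It remains to check that, for small $\xi$, the last two components of $\Psi(\xi)$ vanish exactly when $\eta=Id+\xi\in\mathcal{G}$. One direction is clear. Conversely, if they vanish, then $\eta$ is an embedding of $\Ob$ which maps each component of $\partial\Omega$ into itself, hence onto itself. So $\eta(\Omega)$ is a component of $\R^n\setminus\partial\Omega$ meeting $\Omega$, and equals $\Omega$. The constant Jacobian must then be $1$.
\end{proof}

\begin{lemma}\label{weber}
The bilinear map $\mathcal{W}(u,v)=P(Du^Tv)$ is antisymmetric and bounded from $E\times E$ to $V$.
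\end{lemma}
\begin{proof}
Antisymmetry follows from $Du^Tv+Dv^Tu=\nabla(u\cdot v)$. Extend $u,v$ boundedly to $C^{1,\alpha}$ maps supported in a fixed ball, and let $b=Du^Tv$. In the sense of distributions,
\[
\omega_{ij}:=D_ib_j-D_jb_i=D_ju\cdot D_iv-D_iu\cdot D_jv,
\]
so $\|\omega\|_{C^{0,\alpha}}\leq C\|u\|\|v\|$. If $\Gamma$ is the fundamental solution of the Laplacian, then
\[
b_j=\sum_iD_i\Gamma*\omega_{ij}+D_j\sum_iD_i\Gamma*b_i.
\]
The first term has norm at most $C\|u\|\|v\|$ in $C^{1,\alpha}(\Ob)$. The second is a gradient, so $P$ annihilates it.
\end{proof}

We also need a Schauder estimate whose constant does not depend on the number of equations.

\begin{lemma}\label{schauder}
Let $Z$ be a finite dimensional Euclidean space. Let $A(a)$, $a\in\Ob$, be linear operators on $Z^n$ with $\|A\|_{C^2}\leq L$ in the operator norm and $\langle A\zeta,\zeta\rangle\geq|\zeta|^2/L$. For $f\in C^{1,\alpha}(\Ob;Z^n)$, the problem
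\[
\operatorname{div}(A\nabla\psi+f)=0\text{ in }\Omega,\qquad(A\nabla\psi+f)\cdot\nu=0\text{ on }\partial\Omega
\]
has a weak solution $\psi:\Omega\to Z$, unique up to a constant, and
\[
\|\nabla\psi\|_{C^{1,\alpha}}\leq C\|f\|_{C^{1,\alpha}},
\]
where $C$ depends only on $\Omega$, $\alpha$ and $L$.
\end{lemma}
\begin{proof}
The Lax--Milgram theorem gives existence, uniqueness and $\|\nabla\psi\|_{L^2}\leq L\|f\|_{L^2}$. By approximation we may assume that $A$ and $f$ are smooth, and then $\psi$ is smooth on $\Ob$ \cite[Chapter 4]{McLean}. We follow Campanato's method \cite[Chapter 5]{GM} and track the constants. The Sobolev, Campanato and interpolation inequalities used below all estimate a supremum. They therefore hold with constants independent of $Z$, as one sees by pairing with unit vectors.

Flattening the boundary preserves the form of the problem and changes $L$ by a factor depending on $\Omega$. Let $B_s^+$ be a half ball centred on $\{a_n=0\}$, and put $N=\|\nabla\psi\|_\infty+[f]_\alpha$. Freeze $A$ and $f$ at the centre. Let $v$ solve the frozen problem in $B_s^+$, with the natural boundary condition on the flat part and $v=\psi$ on the curved part. Testing with $\psi-v$ gives
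\[
s^{-n/2}\|\nabla\psi-\nabla v\|_{L^2(B_s^+)}\leq Cs^\alpha N.
\]
For $i<n$ and any constant $\zeta\in Z^n$, the function $D_iv-\zeta_i$ and its tangential derivatives solve the homogeneous frozen problem. Caccioppoli's inequality, whose constant depends only on $L$, bounds their gradients successively in $L^2(B_{s/2}^+)$. The block $A^{nn}$ is coercive on $Z$, so its inverse has norm at most $C$. The equation $\sum A^{ij}D_iD_jv=0$ therefore controls all other derivatives of $v$ of order at least two. By Sobolev's inequality,
\[
s\sup_{B^+_{s/2}}|D^2v|\leq Cs^{-n/2}\|\nabla v-\zeta\|_{L^2(B_s^+)}.
\]
Thus $O(s)=s^{-n/2}\min_\zeta\|\nabla\psi-\zeta\|_{L^2(B_s^+)}$ satisfies
\[
O(\theta s)\leq C\theta\,O(s)+C\theta^{-n/2}s^\alpha N\qquad(0<\theta\leq1/2).
\]
The same holds for interior balls. Fix $\theta$ with $C\theta\leq\theta^\alpha/2$ and iterate. Campanato's criterion gives the local estimate $[\nabla\psi]_\alpha\leq CN$.

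Now apply this local estimate to $D_i\psi$, which solves the same kind of problem with datum $(D_iA)\nabla\psi+D_if$. Here $i<n$ in boundary charts, and $i$ is arbitrary in the interior. Recover $D_n^2\psi$ from the equation by inverting $A^{nn}$. A finite covering yields
\[
[D^2\psi]_\alpha\leq C(\|\nabla\psi\|_{C^1}+\|f\|_{C^{1,\alpha}}).
\]
We conclude with the inequality $\|\nabla\psi\|_{C^1}\leq\tau[D^2\psi]_\alpha+C_\tau\|\nabla\psi\|_{L^2}$ for small $\tau$.
\end{proof}

\section{MONGE SOLUTIONS}

We now show that a stable chain with small residual lies close to an exact solution, and that this is the only minimizer.

\begin{theorem}\label{main}
Given $\Omega$, $\alpha$, $K\geq1$ and $\kappa\in(0,1]$, there are $\delta,C>0$ such that the following holds for every $m\geq2$. Let $(g,p)$ be a $(K,\kappa)$-stable chain and let $\eta\in\mathcal{G}$, with
\[
\varepsilon:=\max_k\|r_k\|+\|\eta-Id\|\leq\delta.
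\]
Let $\mu_k=(g_k)_\sharp\Leb$ and $F=g_{m+1}\circ\eta\circ g_1^{-1}$. Then \eqref{KP} with cost \eqref{cost} has exactly one solution $\gamma_*$. It is induced by $C^{1,\alpha}$ diffeomorphisms $T_k:\Xb_1\to\Xb_k$. With $T_1=Id$ and $T_{m+1}=F$, we have
\begin{equation}\label{close}
\nn{(T_k\circ g_1-g_k)_k}_E\leq C\varepsilon,
\end{equation}
and every $\gamma\in\Pi(\mu_1,\ldots,\mu_m)$ satisfies
\begin{equation}\label{growth}
\mathcal{F}_c[\gamma]-\mathcal{F}_c[\gamma_*]\geq\frac{\kappa}{2m}\int\max_k|y_k-T_k(y_1)|^2\,d\gamma(y).
\end{equation}
\end{theorem}

\begin{proof}
All constants depend only on $\Omega,\alpha,K,\kappa$, and $\delta$ is decreased finitely many times. Let $\mathcal{Y}$ be the space of sequences $b=(b_2,\ldots,b_m)$ in $V$, with norm $|b|_\infty$. Put $M_k=Dg_k$. For $a\in\Ob$ and $w\in H^n$, define
\[
(J(a)w)_k=-M_k^T\partial^2(Mw)_k+(\partial^2M_k)^TM_kw_k\qquad(2\leq k\leq m),
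\]
with the matrices evaluated at $a$. The first two steps construct a linear map $b\mapsto w=\mathcal{S}b$, from $\mathcal{Y}$ to sequences in $V$ with $w_1=w_{m+1}=0$, such that
\begin{equation}\label{linear}
P(Jw)_k=b_k\quad(2\leq k\leq m),\qquad\nn{w}_E\leq C|b|_\infty.
\end{equation}

\medskip\noindent\emph{Step 1. Solving the linear equation.}
For vectors $v_2,\ldots,v_m\in\R^n$, let $\widehat v\in H^n$ solve $-\partial^2\widehat v=v$. Then $\langle\widehat v,z\rangle_H=\frac1m\sum v_k\cdot z_k$, and so $|\widehat v|_H\leq|v|_\infty$. Define an operator on $H^n$ by $B(a)w=\widehat{J(a)w}$. Explicitly,
\[
\langle B(a)w,w'\rangle_H=\langle Mw,Mw'\rangle_H+\frac1m\sum_{k=2}^mM_kw_k\cdot(\partial^2M_k)w'_k.
\]
Multiplication by a sequence of matrices $N$ has norm at most $|N|_\infty+|\partial N|_\infty$ on $H^n$. By (A), this quantity is bounded for $M$, for its first two derivatives in $a$, and for $M^{-1}$. Hence $\|B\|_{C^2}\leq C$ and $|w|_H\leq C|Mw|_H$.

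Differentiating the definition of $r_k$ gives $\partial^2M_k=-D^2p_k(g_k)M_k+Dr_k$. By \eqref{jacobi} with $z=Mw$,
\[
\langle B(a)w,w\rangle_H\geq(\kappa-C\varepsilon)|Mw|_H^2\geq C^{-1}|w|_H^2.
\]
So $A=B^{-1}$ satisfies the hypotheses of Lemma \ref{schauder} with $Z=H$ and $L\leq C$.

For $b\in\mathcal{Y}$ we have $\|\widehat b\|_{C^{1,\alpha}(\Ob;H^n)}\leq C|b|_\infty$. Apply the lemma with $f=A\widehat b$, and put $w=A(\nabla\psi+\widehat b)$. The equation and boundary condition for $\psi$ say that $w_k\in V$ for each $k$. Applying $-\partial^2$ to $Bw=\nabla\psi+\widehat b$ gives $(Jw)_k=b_k-\nabla\partial^2\psi_k$, whence $P(Jw)_k=b_k$. Finally, by \eqref{poincare},
\begin{equation}\label{zero}
\max_k\|w_k\|\leq C\|w\|_{C^{1,\alpha}(\Ob;H^n)}\leq C|b|_\infty.
\end{equation}

\medskip\noindent\emph{Step 2. Estimating the time differences.}
Fix $k$, and let $v=\partial^2w_k\in V$ and $b'=P(M_k^TM_kv)$. By \eqref{leibniz} and the equation $P(Jw)_k=b_k$,
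\[
\|b'\|\leq C(|b|_\infty+|w|_\infty+|\partial w|_\infty),
\]
where the norms are those of $E$. We can write $v=(M_k^TM_k)^{-1}(b'+\nabla\phi)$ for a scalar function $\phi$. Since $v\in V$, Lemma \ref{schauder} with $Z=\R$ gives $\|v\|\leq C\|b'\|$. Take the maximum over $k$, and absorb $|\partial w|_\infty$ by \eqref{landau} with a small $\tau$. Together with \eqref{zero}, this proves \eqref{linear}.

\medskip\noindent\emph{Step 3. The nonlinear equation.}
For a sequence $w=(w_1,\ldots,w_{m+1})$ in $V$ with $\nn{w}_E$ small, put
\[
f_k=g_k\circ\Theta(w_k),\qquad\mathcal{N}(w)=\big(\mathcal{W}(f_k,\partial^2f_k)\big)_{k=2}^m\in\mathcal{Y}.
\]
We claim that the first two derivatives of $\mathcal{N}$ are bounded by $C$ on a ball $\nn{w}_E\leq1/C$.

Extend maps in $C^7(\Ob)$ to $\R^n$ by a bounded linear operator. The estimate $\|h\circ\xi\|\leq C\|h\|_{C^2}(1+\|\xi\|)^2$ and Taylor's formula show that $(h,\xi)\mapsto h\circ\xi$ is of class $C^4$ from $C^7\times E$ to $E$, with derivatives bounded on bounded sets. By Lemma \ref{chart}, the same is true of $\Phi(h,v)=h\circ\Theta(v)$. Apply \eqref{algebra} to $\Phi$, $D_v\Phi$ and $D_v^2\Phi$ along the sequence $(g_k,w_k)$. It follows that $w\mapsto f$ and its first two derivatives are bounded for the norm $\nn{\cdot}_E$. Lemma \ref{weber} now gives the claim.

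Since $Dg_k^T(\nabla p_k\circ g_k)$ is a gradient, $\mathcal{N}(0)_k=\mathcal{W}(g_k,r_k)$. Thus $|\mathcal{N}(0)|_\infty\leq C\varepsilon$. If $w_1=w_{m+1}=0$, the antisymmetry of $\mathcal{W}$ gives
\[
(D\mathcal{N}(0)w)_k=\mathcal{W}(g_k,\partial^2(Mw)_k)-\mathcal{W}(\partial^2g_k,M_kw_k)=-P(Jw)_k.
\]
Let $w^0_k=t_kP(\eta-Id)$, so that $\nn{w^0}_E\leq C\varepsilon$. Consider the map
\[
b\mapsto b+\mathcal{N}(w^0+\mathcal{S}b)
\]
on $\mathcal{Y}$. Its value at $0$ has norm at most $C_1\varepsilon$. By \eqref{linear}, its derivative is $\big(D\mathcal{N}(w^0+\mathcal{S}b)-D\mathcal{N}(0)\big)\mathcal{S}$, which has norm at most $C(\varepsilon+|b|_\infty)$. For small $\delta$ it is therefore a contraction of the ball $|b|_\infty\leq2C_1\varepsilon$.

The fixed point gives $w$ with $\mathcal{N}(w)=0$ and $\nn{w}_E\leq C\varepsilon$. Put $\eta_k=\Theta(w_k)\in\mathcal{G}$ and $T_k=f_k\circ g_1^{-1}$. Then $\eta_1=Id$ and $\eta_{m+1}=\eta$, so $T_1=Id$ and $T_{m+1}=F$. Each $T_k$ is a $C^{1,\alpha}$ diffeomorphism with $(T_k)_\sharp\mu_1=\mu_k$, and \eqref{close} holds.

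\medskip\noindent\emph{Step 4. Optimality and uniqueness.}
The equation $\mathcal{N}(w)=0$ says that $Df_k^T\partial^2f_k$ is a gradient, which we write as $-\nabla(q_k\circ f_k)$. Then
\[
\partial^2f_k=-\nabla q_k\circ f_k,
\]
and in particular $q_k\in C^{2,\alpha}(\Xb_k)$. Moreover,
\[
(\nabla q_k-\nabla p_k)\circ g_k=-\big(\partial^2(f-g)_k\big)\circ\eta_k^{-1}+\big(\partial^2g_k-(\partial^2g_k)\circ\eta_k^{-1}\big)-r_k.
\]
Each term on the right has $C^1$ norm at most $C\varepsilon$, by \eqref{close}, (A) and $\|\eta_k-Id\|\leq C\varepsilon$. Hence $|D^2(q_k-p_k)|\leq C\varepsilon$. By (A), any $x,y\in\Xb_k$ are joined in $\Xb_k$ by a path of length at most $C|x-y|$. Integrating along it gives
\begin{equation}\label{remainder}
|R[q_k-p_k](x,y)|\leq C\varepsilon|x-y|^2.
\end{equation}

Let $y\in\Xb_1\times\cdots\times\Xb_m$, $a=g_1^{-1}(y_1)$ and $x_k=T_k(y_1)=f_k(a)$. Then $|x_k-g_k(a)|\leq C\varepsilon\leq\kappa$. Lemma \ref{action}, condition (B), \eqref{remainder} and \eqref{poincare} give
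\[
\mathcal{A}_q(y)-\mathcal{A}_q(x)\geq(\kappa-C\varepsilon)|y-x|_H^2\geq\frac\kappa2\max_k|y_k-T_k(y_1)|^2.
\]
Integrate against $\gamma\in\Pi(\mu_1,\ldots,\mu_m)$. The terms containing $q_k$ cancel, because $y_k$ and $T_k(y_1)$ both have law $\mu_k$. We obtain \eqref{growth} with $\gamma_*=(T_1,\ldots,T_m)_\sharp\mu_1$. So $\gamma_*$ is optimal, and every optimal $\gamma$ is concentrated on its graph and equals it.
\end{proof}

\begin{remark}
With $\kappa=0$, condition (B) is necessary for optimality. Indeed, suppose that $g$ satisfies (A), that $F=g_{m+1}\circ g_1^{-1}$, and that $(g_1,\ldots,g_m)_\sharp\Leb$ is optimal. Duality \cite[Theorem 2.1]{PV} gives Lipschitz functions with $\sum u_k\leq c$ and equality on the support. Differentiating in $x_k$ shows that $p_k=m^2u_k/2$ has zero residual. Lemma \ref{action} then turns $\sum u_k\leq c$ into (B) with $\kappa=0$.
\end{remark}

Our first application is the discrete counterpart of the theorem of Ebin and Marsden. The domain need not be convex.

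\begin{corollary}\label{near}
\begin{enumerate}
\item There is $\delta=\delta(\Omega,\alpha)>0$ such that, if $m\geq2$, $\mu_1=\cdots=\mu_m=\Leb$, $F\in\mathcal{G}$ and $\|F-Id\|\leq\delta$, then \eqref{KP} has a unique solution, and it is induced by maps $T_k\in\mathcal{G}$.
\item Let $F=\lambda\,Id$ with $\lambda>0$. There is $\delta=\delta(\Omega,\lambda)>0$ such that, for all $m\geq2$, the solution is unique and of Monge type whenever
\[
\mu_k=\big((1-t_k+\lambda t_k)Id+e_k\big)_\sharp\Leb,\qquad e_1=e_{m+1}=0,\qquad\nn{e}_{C^7}\leq\delta.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $p_k=0$, so that (B) holds with $\kappa=1$. In the first case let $g_k=Id$ and $\eta=F$. In the second let $g_k=(1-t_k+\lambda t_k)Id+e_k$ and $\eta=Id$. Then (A) holds for small $\delta$, and $r_k=\partial^2e_k$.
\end{proof}

The next application concerns flows which may be far from the identity.

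\begin{corollary}\label{flows}
Let $G_t:\Ob\to\R^n$, $0\leq t\leq1$, be a smooth family of embeddings. Assume one of the following, with $p$ or $\varphi$ smooth on $[0,1]\times\R^n$:
\begin{itemize}
\item[(a)] $\ddot G_t=-\nabla p_t\circ G_t$, each $G_t(\Omega)$ is convex, and $D^2p_t<\pi^2I$ on $G_t(\Ob)$;
\item[(b)] $\dot G_t=\nabla\varphi_t\circ G_t$.
\end{itemize}
Then there are $m_0,\delta,C$ with the following property. Let $m\geq m_0$, $\mu_k=(G_{t_k})_\sharp\Leb$ and $F=G_1\circ\eta\circ G_0^{-1}$, where $\eta\in\mathcal{G}$ and $\|\eta-Id\|\leq\delta$. Then \eqref{KP} has a unique solution, it is of Monge type, and
\[
\max_k\|T_k\circ G_0-G_{t_k}\|\leq C\big(m^{-2}+\|\eta-Id\|\big).
\]
\end{corollary}
\begin{proof}
In case (b) we may assume that $\varphi$ has compact support. We put $p=-\dot\varphi-\frac12|\nabla\varphi|^2$, so that $\ddot G_t=-\nabla p_t\circ G_t$ in both cases. Use the chain given by $G_{t_k}$ and $p_{t_k}$. It satisfies (A) with $K$ independent of $m$, and $\|r_k\|\leq Cm^{-2}$ by Taylor's formula. It remains to check (B) with a fixed $\kappa$ for all large $m$. In case (a) this follows from \eqref{poincare}, compactness and $\Lambda_m\to\pi^2$.

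In case (b), every Lipschitz path $y$ satisfies
\[
\int_0^1\big(|\dot y|^2-2p_t(y)\big)dt=2\varphi_1(y(1))-2\varphi_0(y(0))+\int_0^1|\dot y-\nabla\varphi_t(y)|^2dt.
\]
Let $x(t)=G_t(a)$, let $z(t)$ be the piecewise affine interpolant of $z\in H^n$, and let $\varrho(t)=R[p_t](x(t),x(t)+z(t))$. Subtracting the identities for $x+z$ and $x$ gives
\[
|z|_H^2-2\int_0^1\varrho\,dt=\int_0^1|\dot z-\nabla\varphi_t(x+z)+\nabla\varphi_t(x)|^2dt\geq\kappa_0|z|_H^2.
\]
The last step is Gronwall's inequality, and $\kappa_0>0$ depends only on $\|D^2\varphi\|_\infty$. Since $|\dot\varrho|\leq C(|z|^2+|z||\dot z|)$, the integral of $\varrho$ differs from $\frac1m\sum\varrho(t_k)$ by at most $C|z|_H^2/m$. Moving the base points by at most $\kappa$, with $z$ fixed, changes this sum by at most $C\kappa|z|_H^2$. So (B) holds for small $\kappa$ and large $m$.
\end{proof}

\begin{remark}
If $G_t\in\mathcal{G}$ and $G_0=Id$, case (a) is the discrete Euler problem for a classical flow. Case (b) covers every smooth curve $\rho_t$ of positive probability densities on $\Ob$. One chooses $G_0$ with $(G_0)_\sharp\Leb=\rho_0\,dx$ by \cite{DM}, solves $\operatorname{div}(\rho_t\nabla\varphi_t)=-\dot\rho_t$ with Neumann conditions, and follows the flow of $\nabla\varphi_t$.
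\end{remark}

For fixed $m$, consecutive marginals need not be close at all. We use the regularity theorem of Caffarelli and Urbas \cite{Caffarelli,Urbas}. Given two smooth uniformly convex bounded domains, with probability densities that are smooth and positive up to the boundary, it provides a diffeomorphism $\nabla\varphi$ of the closures pushing one density to the other, with $\varphi$ smooth and $D^2\varphi>0$.

\begin{corollary}
Let $m\geq2$, and let $(X_k,\mu_k)$, $1\leq k\leq m$, be such domains and densities. For $k<m$, let $\nabla\varphi_k$ be the above map from $\mu_k$ to $\mu_{k+1}$. Let $\varphi_m$ be any smooth function on $\Xb_m$ with $D^2\varphi_m>0$, and put $F_0=\nabla\varphi_m\circ\cdots\circ\nabla\varphi_1$. Then for all $F$ in a $C^7$ neighbourhood of $F_0$, the solution of \eqref{KP} is unique and of Monge type.
\end{corollary}
\begin{proof}
Let $\Omega$ be a ball, let $g_1$ be the above map from $\Leb$ to $\mu_1$, and put $g_{k+1}=\nabla\varphi_k\circ g_k$. With $*$ denoting the Legendre transform, the functions $p_k=m^2(|\cdot|^2-\varphi_k-\varphi_{k-1}^*)$ give zero residual. For $x=g(a)$ and $y_1=x_1$, expanding the squares gives
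\begin{multline*}
|z|_H^2-\frac2m\sum_{k=2}^mR[p_k](x_k,y_k)\\
=2m\sum_{k=1}^{m-1}\big(\varphi_k(y_k)+\varphi_k^*(y_{k+1})-y_k\cdot y_{k+1}\big)+2mR[\varphi_m](x_m,y_m).
\end{multline*}
The last term is nonnegative. By uniform convexity of $\varphi_k^*$ on $\Xb_{k+1}$, the $k$th summand is at least $C^{-1}|y_{k+1}-\nabla\varphi_k(y_k)|^2$. Also $z_1=0$ and $|z_{k+1}|\leq|y_{k+1}-\nabla\varphi_k(y_k)|+C|z_k|$. Hence \eqref{stable} holds for $x=g(a)$ with some $\kappa_0>0$, and so does \eqref{jacobi}.

By Taylor's formula, the left side of \eqref{stable} equals $Q_{x,y}(z)$ for a quadratic form depending continuously on $(x,y)$. If (B) failed for every $\kappa>0$, compactness would give $x=g(a)$, $y$ and a unit vector $e\in H^n$ such that $Q_{x,y}(e)\geq1$ and $y-x$ is a multiple of $e$. This contradicts the preceding paragraph, whether $y\neq x$ or $y=x$.

So the chain is stable. Replace $g_{m+1}$ by $F\circ g_1$. For $F$ near $F_0$, condition (A) holds with a fixed $K$, condition (B) is unchanged, and the only nonzero residual is $r_m=m^2(F-F_0)\circ g_1$. Theorem \ref{main} applies with $\eta=Id$.
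\end{proof}

\section{NON-MONGE SOLUTIONS}

We examine in turn the bound on the pressure, the norm in which $F$ is small, and the assumptions on the marginals.

\subsection{The condition $D^2p<\pi^2I$.}

We localize Brenier's rotating disc. Let $\Omega$ be the unit ball of $\R^n=\mathbb{C}\times\R^{n-2}$, with points $a=(a',a'')$. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $0<\tau<1/2$, put
\[
\theta(s)=\pi\chi(s/\tau),\qquad G_t(a)=\big(e^{it\theta(|a'|)}a',a''\big),\qquad F_\tau=G_1.
\]
Then $G_t\in\mathcal{G}$ is a smooth Euler flow with pressure $p(x)=\int_0^{|x'|}s\theta(s)^2ds$. The nonzero eigenvalues of $D^2p$ are among $\theta^2$ and $\theta^2+s(\theta^2)'$, so $D^2p\leq\pi^2I$. The following result therefore shows that equality cannot be allowed in Corollary \ref{flows}(a).

\begin{proposition}\label{twist}
For every $m\geq2$, the discrete Euler problem with $F=F_\tau$ has more than one solution, and it has a solution which is not induced by a map.
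\end{proposition}
\begin{proof}
Let $\ell(s)=4m^2\sin^2(\theta(s)/2m)$ and $q_k(x)=\int_0^{|x'|}s\ell(s)\,ds$. Since $\ell$ is nonincreasing and at most $\Lambda_m$, we have $D^2q_k\leq\Lambda_mI$. Put $T_k=G_{t_k}$. Define $\widetilde T_k(a)=(e^{-i\pi t_k}a',a'')$ for $|a'|<\tau$, and $\widetilde T_k=T_k$ elsewhere.

Both families preserve $\Leb$, start at $Id$ and end at $F_\tau$. Their trajectories satisfy $\partial^2x_k=-\nabla q_k(x_k)$. By Lemma \ref{action} and \eqref{poincare}, each trajectory minimizes $\mathcal{A}_q$ for its initial point. Integrating as in Step 4 shows that both families induce optimal couplings. Since $T_2\neq\widetilde T_2$ on $\{0<|a'|<\tau\}$, their average is an optimal coupling which is not concentrated on a graph.
\end{proof}

\subsection{The norm on $F$.}

The maps above satisfy $|F_\tau-Id|\leq4\tau$ and $|DF_\tau|\leq C$, with $C$ independent of $\tau$. For every $\beta<1$ it follows that
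\[
\|F_\tau-Id\|_{C^{0,\beta}}\leq C\tau^{1-\beta}\to0\qquad\text{as }\tau\to0.
\]
So the first part of Corollary \ref{near}, which holds in $C^{1,\alpha}$ for every $\alpha\in(0,1)$, fails in $C^{0,\beta}$ for every $\beta<1$. By Proposition \ref{twist}, it fails even for smooth $F$ and any fixed $m$. We leave the endpoint $C^1$ open.

\subsection{The condition on the marginals.}

For $F=Id$, $m\geq5$ and $n=2$, three dimensional solutions with absolutely continuous marginals were constructed in \cite{PV}. We determine the worst case in all dimensions. As in \cite{PV}, the answer is governed by the set $\Re^j$ of products of $j$ symmetric positive definite matrices, studied by Ballantine \cite{Ballantine}. We prove the few facts about it that we need.

\begin{proposition}
Let $F=Id$ and $m\geq5$. Put $d=2n$ if $n$ is even and $m\geq7$, and $d=2n-1$ otherwise. If all marginals are absolutely continuous, every solution of \eqref{KP} is concentrated on countably many $d$-dimensional Lipschitz graphs. For some such marginals, the uniform measure on a $d$-dimensional ball is a solution.
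\end{proposition}
\begin{proof}
Let $b(x)=\sum_{k=1}^mx_k\cdot x_{k+1}$, with indices modulo $m$. Duality \cite[Theorem 2.1]{PV} gives convex functions $u_k$ such that $\sum u_k-b$ is nonnegative on $\prod X_k$ and vanishes almost everywhere for each solution. Let $\Sigma$ be the set of its zeros at which every $u_k$ has a second order expansion. By Alexandrov's theorem, all solutions are concentrated on $\Sigma$.

Fix $x\in\Sigma$ and let $U_k=D^2u_k(x_k)$. The form $Q(h)=\frac12\sum U_kh_k\cdot h_k-b(h)$ is nonnegative. All limiting directions of $\Sigma$ at $x$ lie in its kernel
\[
N=\{h:\ U_kh_k=h_{k-1}+h_{k+1}\text{ for all }k\}.
\]
An element of $N$ with $h_m=h_1=0$ is zero. So $Q$ is positive definite on $\{h_1=h_m=0\}$, and the Schur complements $S_2=U_2$ and $S_k=U_k-S_{k-1}^{-1}$, $3\leq k\leq m-1$, are positive definite. If $h\in N$ and $h_1=0$, then $h_{k+1}=S_kh_k$ for $2\leq k\leq m-1$, and $h_m+h_2=0$. Hence
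\[
\dim N\leq n+\dim\ker(I+S_{m-1}\cdots S_2).
\]
For odd $n$, the determinant shows that $-I\notin\Re^{m-2}$. Matrices in $\Re^2$ have positive eigenvalues, so $-I\notin\Re^4$, and $\Re^3\subseteq\Re^4$. Thus $\dim N\leq d$. Now split $\Sigma$ into countably many pieces of small diameter, on each of which all chords make an angle at most $\pi/4$ with one $d$-plane from a countable dense family. Each piece lies in a Lipschitz graph over that plane.

For the converse, first note that a diagonalizable matrix with positive eigenvalues belongs to $\Re^2$, since $Y\Delta Y^{-1}=(Y\Delta Y^T)(YY^T)^{-1}$. By Gaussian elimination and a diagonal scaling, a matrix with positive leading principal minors can be written as $YUY^T$, where $U$ is triangular with distinct positive diagonal entries. It then equals $(YUY^{-1})(YY^T)\in\Re^3$.

This applies to $-I+uv^T$ with $u=(1,\ldots,1)$ and $v=(2,-2,2,\ldots)$, whose leading minors all equal $1$. It also applies to $M=\left(\begin{smallmatrix}1&-6\\1&-4\end{smallmatrix}\right)$, whose eigenvalues are $-1$ and $-2$. So $-I=M(-M^{-1})\in\Re^5$ for $n=2$, and for all even $n$ by taking blocks.

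We can therefore choose positive definite $S_2,\ldots,S_{m-1}$ such that the matrices $C_2=I$, $C_{k+1}=S_k^{-1}C_k$ satisfy $I+C_m=uv^T$. Here $u,v$ are as above if $d=2n-1$, and $u=v=0$ if $d=2n$. For $t>0$, consider
\[
\sum_{k=2}^{m-1}\big|S_k^{-1/2}(x_{k+1}-S_kx_k+C_kx_1)\big|^2+(t\,u\cdot x_m-t^{-1}v\cdot x_1)^2.
\]
Its mixed terms add up to $-2b(x)$, so it differs from $c$ by functions of single variables. Any compactly supported probability measure on its zero set $N'$ is thus optimal for its own marginals.

The space $N'$ is parametrized by the pairs $(x_1,x_m)$ with $t^2u\cdot x_m=v\cdot x_1$, so it has dimension $d$, and its projection to $x_1$ is onto. For $k\geq2$ we have $x_k=A_kx_m+B_kx_1$ on $N'$, where $A_k$ is invertible and $A_k,B_k$ do not depend on $t$. If $d=2n$, this projection is onto. If $d=2n-1$, it is onto unless $t^2B_k^TA_k^{-T}u=-v$, which excludes at most one value of $t$. For suitable $t$, the uniform measure on a ball of $N'$ therefore has absolutely continuous marginals.
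\end{proof}

\end{document}
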